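# The Price of Leadership in Bilevel Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic (AC) learning can be posed as a simultaneous-move game or as a Stackelberg game led by the actor. Prakash et al. (2026) pose both games and seek a local Stackelberg equilibrium using Nyström hypergradients. We ask how much return each solution concept guarantees, and answer with matching upper and lower bounds. Let $H$ be the effective horizon, and suppose that the optimal normalized return is at least $j\in(0,1)$ and that the critic is exact. In the worst case, a global Stackelberg equilibrium earns an explicit constant, and a Nash equilibrium earns $(1+o(1))j/(H\ln H)$. A local Stackelberg equilibrium earns only $j^{(1+o(1))H\ln H}$. Nyström hypergradients with fixed regularization halve this exponent, at every rank. Hypergradient ascent from the uniform policy attains both bounds in MDPs of polynomial size. If the players use an occupancy measure with discount $\beta<\gamma$, the guarantee is that of an agent with discount factor $\sqrt{\gamma^2-\beta^2}$, and this is optimal. Along the way, we show that the inverse Hessian vector product has a closed form for every critic with an output bias.

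## 1 Introduction

In bilevel optimization (BLO), a leader optimizes an objective that depends on a follower's best response. The derivative of the resulting *hyperobjective* is called the *hypergradient*. It is the sum of a direct gradient, which holds the follower fixed, and an implicit gradient, which requires an inverse Hessian vector product (IHVP). Convergence theorems for non-convex BLO promise a point at which the hypergradient is small.

For ordinary policy optimization, such a promise suffices. With tabular policies and an initial distribution of full support, every stationary point of the return is optimal [1, 2]. It is natural to hope that this remains true when the actor leads and the critic is exact, and that leading is no worse than moving simultaneously. We show that both hopes fail, and determine by how much.

### 1.1 Actor-Critic Games

Consider a finite Markov decision process (MDP) with rewards $r(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$, and an initial distribution $\rho$ of full support. A stationary policy $\pi$ has transition matrix $P_\pi$ and value function $V^\pi$. For $\beta\in[0,\gamma]$, its discounted occupancy distribution is $d^\pi=(1-\beta)\rho(I-\beta P_\pi)^{-1}$. Given a critic $V_\omega$, the actor's payoff and the critic's loss are

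$$J(\pi,\omega)=\mathbb E_{s\sim d^\pi}[V_\omega(s)],\qquad L(\pi,\omega)=\tfrac12\,\mathbb E_{s\sim d^\pi}\big[(V^\pi(s)-V_\omega(s))^2\big].$$

Prakash et al. [9] take $\beta=\gamma$. In their simultaneous-move game, each player best responds to the other. In their bilevel problem, AC-BLO, the actor solves

$$\max_\pi\ \Phi(\pi)\doteq J(\pi,\omega^*(\pi))\quad\text{s.t.}\quad\omega^*(\pi)\in\arg\min_\omega L(\pi,\omega).\tag{1}$$

They argue for (1) partly on the grounds that moving first often benefits a leader. But $\Phi$ is not the return, so a benefit in $\Phi$ need not be a benefit in the MDP.

### 1.2 Contributions

Let $H=1/(1-\gamma)$, and normalize returns to $[0,1]$. Our main result gives the worst-case return of each solution concept when $\beta=\gamma$, rewards depend only on the state, and the optimal return is at least $j$.

| Solution concept | Worst-case return as $H\to\infty$ |
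|---|---|
| Global Stackelberg equilibrium | $g(j)+o(1)$, for an explicit $g(j)>0$ |
| Nash equilibrium | $(1+o(1))\,j/(H\ln H)$ |
| Rest point of the Nyström hypergradient | $j^{(1/2+o(1))H\ln H}$ |
| Local Stackelberg equilibrium | $j^{(1+o(1))H\ln H}$ |

Thus leadership improves the guarantee when (1) is solved globally, and worsens it superexponentially when (1) is solved locally. The last two rows are attained by running the corresponding ascent method from the uniform policy. We also determine the exact guarantee for every $\beta<\gamma$.

**Related Work on Game Theoretic AC.** Zheng et al. [12] and Wen et al. [11] introduced Stackelberg AC with the actor's payoff evaluated at the initial distribution. Wen et al. prove that, for a tabular critic, the hypergradient is then the policy gradient. Their semi-gradient calculation already exhibits the all-ones IHVP. Our Theorem 3.1 extends that observation to arbitrary critics with a bias. Nyström hypergradients are due to Hataya and Yamada [4].

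Averaging values under the *stationary* distribution yields the average reward [7]. Thomas et al. [10] note that averaging under an episodic on-policy distribution can prescribe unreasonable behavior. Nota and Thomas [8] find pessimal limits for a different update, the policy gradient with a dropped discount factor. Our hyperobjective turns out to be a delayed geometric criterion of Jarboui and Akakzia [5], who observe that policy improvement can fail for it. To our knowledge, no bounds on the return of its local optima were known.

Our constructions borrow the continue-or-stop graphs used to study time-inconsistent planning. In that literature, sophisticated present-biased agents can collect an exponentially small share of the reward [6], and random biases can cause exponential costs [3]. There, the bias is a given trait of the agent. Here, it is induced by the policy's own occupancy measure, and the bad policies are local maxima of a single smooth objective.

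## 2 Mathematical Preliminaries

**Notation.** Distributions are row vectors and functions of the state are column vectors. We write $P_af(s)$ for the expectation of $f$ after taking action $a$ at $s$. The normalized return is $\operatorname{ret}(\pi)=\rho V^\pi/H$, and $\operatorname{opt}=\max_\pi\operatorname{ret}(\pi)$. The optimal value function under discount factor $\eta$ is $V^*_\eta$. Put $\lambda=\beta/\gamma$ and $c_t=1+\lambda+\dots+\lambda^t$. For a fixed policy, we abbreviate $V=V^\pi$, $Q=Q^\pi$, $d=d^\pi$, and

$$x=\rho(I-\beta P_\pi)^{-1},\qquad U(s)=\big[(I-\beta P_\pi)^{-1}V\big](s)=\sum_{t\ge0}c_t\gamma^t\,\mathbb E_s[r_t].$$

**Concepts.** Policies are tabular. Given an estimate $w$ of the IHVP $(\nabla^2_\omega L)^{-1}\nabla_\omega J$, the actor's update direction is

$$G_w=\nabla_\pi J-\nabla^2_{\pi\omega}L\;w,$$

evaluated at the critic's best response. For a set $\mathcal I$ of columns of the Hessian $C=\nabla^2_\omega L$ and a regularizer $\alpha>0$, the Nyström estimate is

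$$w=\big(C_{:,\mathcal I}\,C_{\mathcal I,\mathcal I}^\dagger\,C_{:,\mathcal I}^\top+\alpha I\big)^{-1}\nabla_\omega J.$$

We also allow $w$ to be the mean of this estimate over a random $\mathcal I$.

**Definition 2.1.** A policy is a *rest point* of $G_w$ if, at every state $s$, it is supported on $\arg\max_aG_w(s,a)$. It is a *global (local) Stackelberg equilibrium* if it is a global (local) maximizer of $\Phi$. It is a *Nash equilibrium* if it maximizes $J(\cdot,\omega^*(\pi))$ with the critic held fixed.

Every local Stackelberg equilibrium is a rest point of the exact hypergradient.

## 3 Hypergradients in Closed Form

All proofs are in Appendix A. Our only assumption on the critic is that it can be shifted by a constant. This holds for tabular critics, for linear critics whose features span the constants, and for neural networks with an output bias.

**Theorem 3.1 (Closed form).** *Suppose that $V_\omega$ is twice differentiable in $\omega$, and that some vector $e$ satisfies $V_{\omega+te}=V_\omega+t$ for all $\omega$ and $t$. Then $\nabla^2_\omega L\;e=\nabla_\omega J$ at every $(\pi,\omega)$. Moreover, whenever the critic has a best response,*

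$$\Phi(\pi)=\mathbb E_{d^\pi}[V^\pi]=(1-\beta)\,\rho U,$$

*and $\nabla_\pi J-\nabla^2_{\pi\omega}L\;e=\nabla\Phi$ at every $\omega$.*

So the IHVP requires no inversion, and the Stackelberg equilibria do not depend on the critic. From now on we take the critic to be tabular. When $\beta=\gamma$, the leader weights the reward at time $t$ by $(t+1)\gamma^t$.

The next lemma puts the three update directions of interest in a common form.

**Lemma 3.2.** *Let $y=(x\circ w)(I-\gamma P_\pi)^{-1}$, where $\circ$ is the entrywise product, and let $k(s)=y(s)/x(s)$. Then*

$$G_w(s,a)=d(s)\,\big[k(s)\,Q(s,a)+\beta P_aU(s)\big].\tag{2}$$

1. *The exact hypergradient has $w\equiv1$ and $k\ge1$.*
2. *The direct gradient has $w\equiv0$ and $k\equiv0$. For $\beta>0$, its rest points are the Nash equilibria.*
3. *The Nyström hypergradient has $w(s)=d(s)/(d(s)\mathbf 1\{s\in\mathcal I\}+\alpha)$. For $\beta=\gamma$, it satisfies $0\le k\le H/\alpha$.*

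We call the bracket in (2) the *score* of action $a$. For $\beta=\gamma$, the score is the expectation of $\sum_t(k(s)+t)\gamma^tr_t$. For the exact hypergradient, $k(s)-1$ is the discounted mean time at which $s$ is visited, so we think of $k$ as the *age* of a state. Young states prize late rewards, whereas very old states care only about ordinary discounted value.

## 4 The Return of the Equilibria

Let $\psi(v)=v(1-\ln v)$, an increasing bijection of $[0,1]$. Define $g(j)$ by $\psi(g(j))=1-\psi(1-j)$. For example, $g(1/2)\approx0.035$.

**Theorem 4.1 (Price of leadership).** *Fix $j\in(0,1)$ and $\alpha>0$, and let $\beta=\gamma$. Consider all finite MDPs whose rewards depend only on the state and that have $\operatorname{opt}\ge j$. As $H\to\infty$, the infimum of $\operatorname{ret}(\pi)$ is*

- *(a) $g(j)+o(1)$ over global Stackelberg equilibria;*
- *(b) $(1+o(1))\,j/(H\ln H)$ over Nash equilibria;*
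- *(c) $j^{(1/2+o(1))H\ln H}$ over rest points of the Nyström hypergradient, for any rule for choosing the columns;*
- *(d) $j^{(1+o(1))H\ln H}$ over rest points of the exact hypergradient, and also over strict local Stackelberg equilibria.*

The restriction on rewards is there to be fair to the simultaneous-move game, in which $J(\cdot,\omega)$ does not see the reward of the current action. Our proofs of (a) and (d) do not need it.

The collapse in (c) and (d) comes from alternating young and old states along a path. A young state abandons the path for a much smaller reward, because that reward arrives late. The old state before it abandons the path for an immediate reward of similar value. This removes the delay, so the preceding young state can repeat the trade. In the simultaneous-move game all states have the same $k$, and the losses cannot compound in this way.

The next theorem shows that ascent actually reaches these bad policies.

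**Theorem 4.2 (Dynamics).** *For each of (c) and (d), there is an MDP as in Theorem 4.1, with $O(H^3)$ states and $O(H^7)$ actions, in which the corresponding ascent method converges from the uniform policy to a policy with the stated return. This holds for every constant step size, both for projected ascent on the action probabilities and for unconstrained ascent on softmax logits. In (c), the columns may be chosen arbitrarily at each iteration.*

**Remark 4.3 (Regularization).** The regularizer $\alpha$ is usually viewed as a numerical safeguard. Here it also protects the return, because it caps every age at $H/\alpha$. Taking $\alpha\ge H^2$ restores a guarantee of the same order as in (b), as shown in Appendix A.3.

**Remark 4.4 (Scope).** Theorems 4.1 and 4.2 concern problem (1) and the generic hypergradient method of [9, Algorithm 1], with the inner problem solved exactly. The implemented method [9, Algorithm 2] replaces $\nabla_\pi J$ by the ordinary policy gradient. With an exact tabular critic, that change makes the update at each state a positive multiple of $Q(s,\cdot)$, so its rest points are optimal. The substitution is therefore an essential repair, and our results do not conflict with the experiments in [9].

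Evaluating $J$ at $\rho$ is not a repair on its own. For the one-parameter critic $V_\omega\equiv\omega$ trained on $d^\pi$, the hyperobjective is $\mathbb E_{d^\pi}[V^\pi]$ wherever the actor evaluates it, so (a) and (d) persist.

## 5 Shorter Occupancy Horizons

At $\beta=0$, both players use the initial distribution, as in [12], and $\Phi$ is the true return. We now determine what happens between this case and $\beta=\gamma$. Rewards may depend on actions.

**Theorem 5.1 (Effective discount factor).** *Let $0\le\beta<\gamma$ and $\eta=\sqrt{\gamma^2-\beta^2}$. Every rest point of the exact hypergradient satisfies*

$$V^\pi(s)\ \ge\ (1-\beta/\gamma)\,V^*_\eta(s)\qquad\text{for all }s.$$

*Conversely, let $\beta>0$, let $n$ be even, and let $\epsilon>0$. There is an MDP in which some policy collects a reward $R>0$ at time $n$ with probability at least $1-\epsilon$, while a strict local Stackelberg equilibrium has*

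$$\rho V^\pi\le(1+\epsilon)(1-\beta/\gamma)\,\eta^nR.$$

Hence the constant cannot be increased, and no larger discount factor works with any positive constant. For instance, $\gamma=0.99$ and $\beta=0.94$ give $\eta\approx0.31$. The effective discount factor vanishes as $\beta\to\gamma$, which explains the superexponential behavior in Theorem 4.1(d).

## 6 Conclusion

We determined the worst-case return of four solution concepts for actor-critic games. Anticipating the critic gives the best of these guarantees if the leader optimizes globally, and the worst if it optimizes locally. The loss is present with an exact critic and an exact IHVP. It disappears when both players use the initial distribution.

Our worst cases put exponentially small initial mass on most states. This is unavoidable: Lemmas A.2 and A.3, applied at a state of maximal reward, bound the return below by $\min_s\rho(s)\cdot j/\mathrm{poly}(H)$. The sharp dependence on $\min_s\rho(s)$, and on a regularizer that grows with $H$, remains open.

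## References

[1] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. arXiv:1908.00261.

[2] J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. arXiv:1906.01786.

[3] N. Gravin, N. Immorlica, B. Lucier, E. Pountourakis. Procrastination with variable present bias. arXiv:1606.03062.

[4] R. Hataya, M. Yamada. Nyström method for accurate and scalable implicit differentiation. AISTATS 2023.

[5] F. Jarboui, A. Akakzia. Delayed geometric discounts: An alternative criterion for reinforcement learning. arXiv:2209.12483.

[6] J. Kleinberg, S. Oren, M. Raghavan. Planning problems for sophisticated agents with present bias. arXiv:1603.08177.

[7] A. Naik et al. Discounted reinforcement learning is not an optimization problem. arXiv:1910.02140.

[8] C. Nota, P. Thomas. Is the policy gradient a gradient? arXiv:1906.07073.

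[9] A. Prakash, N. He, D. Goktas, J. Makar-Limanov, A. Greenwald. Bilevel policy optimization with Nyström hypergradients. AAMAS 2026. arXiv:2505.11714.

[10] P. Thomas, S. Jordan, Y. Chandak, C. Nota, J. Kostas. Classical policy gradient: Preserving Bellman's principle of optimality. arXiv:1906.03063.

[11] J. Wen, S. Kumar, R. Gummadi, D. Schuurmans. Characterizing the gap between actor-critic and policy gradient. arXiv:2106.06932.

[12] L. Zheng, T. Fiez, Z. Alumbaugh, B. Chasnov, L. Ratliff. Stackelberg actor-critic: Game-theoretic reinforcement learning algorithms. arXiv:2109.12286.

## Appendix A: Omitted Proofs

### A.1 Hypergradient Proofs

**Proof of Theorem 3.1.** Differentiating $L$ along $e$ gives the identity

$$e^\top\nabla_\omega L(\pi,\omega)=J(\pi,\omega)-\mathbb E_{d^\pi}[V^\pi].$$

Its gradient in $\omega$ is the first claim. At a best response its left side vanishes, which gives the formula for $\Phi$. Its gradient in $\pi$ is the last claim. ∎

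**Proof of Lemma 3.2.** The tabular best response is $\omega=V$. There, $\nabla_\omega J=d^\top$ and $C=\operatorname{diag}(d)$. Since $\partial L/\partial\omega(u)=d(u)(\omega(u)-V(u))$, the $u$-th column of $\nabla^2_{\pi\omega}L$ at $\omega=V$ is $-d(u)\nabla_\pi V(u)$. Differentiating the two resolvents gives

$$\frac{\partial J}{\partial\pi(a|s)}=\beta\,d(s)\,P_aU(s),\qquad\frac{\partial V(u)}{\partial\pi(a|s)}=R(u,s)\,Q(s,a),$$

where $R=(I-\gamma P_\pi)^{-1}$. This proves (2).

Item 1 follows from $C^{-1}d^\top=\mathbf 1$ and $R\ge I$ entrywise.

For item 2, maximizing $J(\cdot,V)$ means solving the $\beta$-discounted MDP with reward $V$. In that MDP, $\pi$ has value function $U$. Since $\rho$ has full support, $\pi$ is optimal if and only if it is greedy for $U$ at every state.

For item 3, the Nyström approximation of $\operatorname{diag}(d)$ keeps the diagonal entries in $\mathcal I$ and zeroes the others. This gives $w$, and in particular $0\le w\le d/\alpha$. Let $f(u,s)=\mathbb E_u[\gamma^{T_s}]$, where $T_s\ge0$ is the hitting time of $s$, and define $f(\rho,s)$ likewise. The strong Markov property gives

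$$R(u,s)=f(u,s)R(s,s),\qquad x(s)=f(\rho,s)R(s,s),\qquad f(\rho,s)\ge f(\rho,u)f(u,s).$$

Hence $x(u)R(u,s)\le R(u,u)\,x(s)\le Hx(s)$. Therefore $k(s)\le H\sum_uw(u)\le H/\alpha$. ∎

### A.2 Supporting Lemmas

We use the standard fact that a function $\Psi$ with $\Psi(s)\ge r(s,a)+\eta P_a\Psi(s)$ for all $(s,a)$ satisfies $\Psi\ge V^*_\eta$.

**Lemma A.1.** *For every policy, $(1-\lambda)U\le V\le U$. If $\lambda=1$, then $U\le TV+\gamma^TH^2$ for every integer $T\ge0$.*

*Proof.* The first claim follows from $c_t\ge1$ and $(1-\lambda)c_t\le1$. For the second, use $t+1\le T+(t+1-T)_+$ and $\sum_t(t+1-T)_+\gamma^t=\gamma^TH^2$. ∎

**Lemma A.2 (Exact hypergradient).** *Let $\pi$ be a rest point of the exact hypergradient. Suppose that $U\le TV+\xi$ for constants $T\ge1+\lambda$ and $\xi\ge0$, and put $\eta=\gamma\sqrt{(1+\lambda)/T}$. Then*

$$V\ge\frac1T\Big(V^*_\eta-\frac{\xi}{1-\eta}\Big).$$

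*Proof.* Put $\kappa=1/\sqrt{(1+\lambda)T}$ and

$$\Psi=\min\{V,\ \kappa(V+\lambda U)\}.$$

Note that $1/T\le\kappa\le\kappa(1+\lambda)=\eta/\gamma\le1$. By Lemma A.1, $V+\lambda U\ge(1+\lambda)V$ and $V+\lambda U\ge U$. These give, respectively,

$$\Psi\ge(\eta/\gamma)V\qquad\text{and}\qquad\Psi\ge(U-\xi)/T.$$

Fix $(s,a)$, and let $N=Q(s,a)+\beta P_aU(s)=r(s,a)+\gamma P_a(V+\lambda U)(s)$. The score of $a$ is $(k-1)Q(s,a)+N$. The average score under $\pi$ is $(k-1)V(s)+U(s)$, and at a rest point it is at least the score of $a$. Since $k\ge1$, either $V(s)\ge Q(s,a)$ or $U(s)\ge N$.

In the first case,

$$\Psi(s)\ge(\eta/\gamma)\big(r(s,a)+\gamma P_aV(s)\big)\ge r(s,a)/T+\eta P_a\Psi(s).$$

In the second case, since $\gamma/(\kappa T)=\eta$,

$$\Psi(s)\ge\frac{r(s,a)-\xi+(\gamma/\kappa)P_a\Psi(s)}T=\frac{r(s,a)-\xi}T+\eta P_a\Psi(s).$$

So $T\Psi+\xi/(1-\eta)\ge V^*_\eta$. Finally, $V\ge\Psi$. ∎

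**Lemma A.3 (Bounded ages).** *Let $\beta=\gamma$, and let rewards depend only on the state. If $\pi$ is a rest point of (2) with $0\le k\le K$, then $U\ge V^*_\eta$ for $\eta=\gamma/\sqrt{1+K}$.*

*Proof.* Put $m=\sqrt{1+K}$, $Z=KV+U$, and $\Psi=\min\{U,Z/m\}$. Then $U\le Z\le m^2U$. The equations $V=r+\gamma P_\pi V$ and $U=V+\gamma P_\pi U$ give $U\ge r+\gamma P_\pi U$ and $Z\ge m^2r+\gamma P_\pi Z$. Hence

$$\Psi\ge r+\gamma\min\{P_\pi U,\ P_\pi Z/m\}\ge r+\frac\gamma m\max\{P_\pi U,\ P_\pi Z/m\}.$$

The score of $a$ at $s$ is $k(s)r(s)+\gamma P_a(k(s)V+U)(s)$, and $k(s)V+U$ is a convex combination of $U$ and $Z$. So at a rest point, either $P_\pi U(s)\ge P_aU(s)$ or $P_\pi Z(s)\ge P_aZ(s)$. In both cases the maximum above is at least $P_a\Psi(s)$. Therefore $U\ge\Psi\ge V^*_\eta$. ∎

### A.3 Main Result

Throughout this subsection, $\beta=\gamma$, $\ell=\ln H$, and $H$ is sufficiently large in terms of $j$ and $\alpha$.

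#### Proof of Theorem 4.1(a)

Let $\phi(\pi)=\rho U/H^2$, a positive multiple of $\Phi(\pi)$, and let $v=\operatorname{ret}(\pi)$. Lemma A.1 with $T=\lceil H\ln(1/v)\rceil$ gives $\phi\le\psi(v)+1/H$; the case $v=0$ is trivial. Applying this to the reward $1-r$ gives $\phi\ge1-\psi(1-v)-1/H$. Comparing a global equilibrium $\pi$ with an optimal policy yields

$$\psi(\operatorname{ret}(\pi))\ge1-\psi(1-j)-2/H.$$

For the converse, take $j'\in(j,1)$ and $g'\in(g(j'),1)$. Put almost all initial mass on a state that is never revisited, and give it two actions. The first yields reward 1 at times $1\le t\le H\ln\frac1{1-j'}$. The second yields reward 1 at all times $t\ge H\ln\frac1{g'}$. As $H\to\infty$, their pairs $(\operatorname{ret},\phi)$ tend to $(j',\,1-\psi(1-j'))$ and $(g',\psi(g'))$. So $\operatorname{opt}\ge j$, and the leader takes the second action. Now let $j'\downarrow j$ and $g'\downarrow g(j)$. ∎

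#### Lower bounds in (b), (c), and (d)

The first $t$ steps of an optimal policy carry discounted reward at least $H(j-\gamma^t)$. So, for $\eta\le\gamma$,

$$\rho V^*_\eta\ge(\eta/\gamma)^t\,H(j-\gamma^t).\tag{3}$$

Take $t_0=\lceil\ln j/\ln\gamma\rceil+1=(1+o(1))H\ln(1/j)$. Then (3) gives $\rho V^*_\eta\ge j(\eta/\gamma)^{t_0}$.

*Part (b).* Lemma A.3 with $K=0$ gives $\rho U\ge jH$. Lemma A.1 with $T=\lceil H\ln(H\ell)\rceil$ then gives $\rho V\ge(jH-H/\ell)/T=(1-o(1))j/\ell$.

*Parts (c) and (d).* Take $T=\lceil H^2\ell^2\rceil$, so that $\xi\doteq\gamma^TH^2\le H^2e^{-H\ell^2}$. For (c), Lemmas A.1 and A.3 give $\rho V\ge(\rho V^*_\eta-\xi)/T$ with $\eta/\gamma=(1+H/\alpha)^{-1/2}=H^{-1/2+o(1)}$. For (d), Lemma A.2 applies with $\eta/\gamma=\sqrt{2/T}=H^{-1+o(1)}$. In both cases $\xi$ is negligible compared with $j(\eta/\gamma)^{t_0}=e^{-O(H\ell)}$, and the bounds follow.

*Remark 4.3.* If $\alpha\ge H^2$, then $K\le1/H$. Apply (3) with the least $t$ such that $\gamma^t\le j/2$. This gives $\rho U=\Omega(H)$, and the argument for (b) gives $\operatorname{ret}(\pi)=\Omega(1/(H\ell))$. ∎

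#### Upper bound in (b)

A *ladder* has states $s_0,\dots,s_n$, called rungs, with $r(s_n)=1$ and $r(s_i)=0$ for $i<n$. Each rung has two actions. *Climb* moves from $s_i$ to $s_{\min(i+1,n)}$. *Exit* enters a deterministic chain that is private to that rung, offers no choices, and ends in an absorbing state. Always climbing from $s_0$ earns normalized return $\gamma^n$.

Let $n$ be the largest integer with $\gamma^{n+1}\ge j$, and let $\rho(s_0)=1-H^{-3}$. Then $\operatorname{opt}\ge j$ and $\gamma^n\to j$.

The chain of $s_i$ pays nothing for $D=\lfloor H\ell\rfloor$ steps and then pays a constant forever. If its first state has $U$-value $u_i$, then that state has value $\theta u_i$, where $\theta=1/(D+H)$. Rewards in $[0,1]$ realize any $u_i$ up to $H\gamma^D(D+H)\sim H\ell$.

Under the always-exit policy, $U(s_i)=r(s_i)+\gamma'u_i$, where $\gamma'=\gamma(1+\theta)$. Choose

$$u_n=u_{n-1}=\frac1{1-\gamma'}\sim H,\qquad u_i=\gamma'u_{i+1}\quad(i<n-1).$$

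Then $u_i=U(s_{\min(i+1,n)})$ for all $i$. So the two actions tie at every rung, and always exiting is a Nash equilibrium. Since $n\theta\to0$, we have $V(s_0)=\gamma\theta u_0\sim j/\ell$. The other initial states add at most $H^{-2}$ to $\rho V$. ∎

#### Upper bounds in (c) and (d), and proof of Theorem 4.2

We use a ladder with different chains. Put

$$h=\lceil H\rceil,\qquad B=\lceil\ell^5\rceil,\qquad\sigma=H^{-3},\qquad\bar p=H^{-7},$$

and note that $\gamma^h\ge1/3$. Let $n$ be the largest even integer with $\gamma^n\ge j(1+2/\ell)$, so that $n\sim H\ln(1/j)$. Write $p_i$ for the probability of climbing at $s_i$, and let $\mathcal R$ be the set of policies with $p_i\le\bar p$ for all $i$. We will show that exiting has the strictly larger score at every rung, throughout $\mathcal R$.

**Step 1: The exits.** Count time from the exit action, which occurs at time 0. The chain of $s_n$ pays 1 at all times $t\ge D_n\doteq\lceil H\ell\rceil$. For $i<n$, the chain of $s_i$ pays a constant at times $D_i,\dots,D_i+B-1$ and nothing otherwise. Here $D_i=1$ for odd $i$. For even $i<n$,

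$$D_i=h\ \text{ in case (c)},\qquad D_i=h\min\{i+1,\,n-i\}\ \text{ in case (d)}.$$

For the rewards $r_t$ of chain $i$, let $v_i=\sum_{t\ge1}\gamma^tr_t$ and $\tau_i=v_i^{-1}\sum_{t\ge1}t\gamma^tr_t$. Then $v_n\to1$ and $\tau_n=D_n+H-1$. For $i<n$, we have $D_i\le\tau_i\le D_i+B$. Choose the constant rewards so that

$$v_i=\ell^4v_{i+1}\quad(i\text{ odd}),\qquad v_i=B^2v_{i+1}/D_i\quad(i<n\text{ even}).\tag{4}$$

These rewards lie in $[0,1]$. Indeed, a constant reward of 1 would give $v_i\ge\gamma^{D_i}B/2$. For even $i<n$, (4) gives

$$v_i\le v_n\,(B^2\ell^4/H)^{(n-i)/2}\le2\cdot3^{-(n-i)}\le2\gamma^{D_i}.$$

For odd $i$, it gives $v_i\le2\ell^4\le\gamma B/2$. Note also that $\tau_i$ and $v_{i+1}/v_i$ are $O(H^2)$.

**Step 2: Values in $\mathcal R$.** Let $M=U-V=\sum_tt\gamma^t\,\mathbb E[r_t]$. We claim that

$$V(s_i)\le3v_i,\qquad M(s_i)\le2\tau_iv_i,\qquad M(s_n)\le\tau_nv_n+1.\tag{5}$$

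At the top rung, these follow from

$$V(s_n)=1+(1-p_n)v_n+\gamma p_nV(s_n),\qquad M(s_n)=(1-p_n)\tau_nv_n+\gamma p_n(V+M)(s_n).$$

For $i<n$, use $V(s_i)\le v_i+\bar pV(s_{i+1})$ and $M(s_i)\le\tau_iv_i+\bar p(V+M)(s_{i+1})$. By backward induction, both terms containing $\bar p$ are $O(\bar pH^4)\,v_i$, which proves (5).

**Step 3: The initial distribution.** We first specify unnormalized initial weights. For a given $w$, rescaling them does not change $k$. Each even rung $s_i$ has weight $\sigma^i$. Odd rungs are fed by states with zero reward, in such a way that the feeders add $\sigma^i$ to $x(s_i)$. Let $b_i$ be the amount that the feeders add to $y(s_i)$, with $b_i=0$ for even $i$.

*Case (d).* Rung $s_i$ is fed by a deterministic corridor of $K_i=h(i+2)$ states, whose first state has weight $\sigma^i\gamma^{-K_i}\le\sigma^i3^{i+2}$. Since $w\equiv1$, we get $b_i=K_i\sigma^i$. Note that $K_i\ge D_{i+1}$.

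*Case (c).* A single state $z$ has weight $1/\ell$. Put $X=H\big(1/\ell-\sum_{i\text{ odd}}\sigma^i\big)$. State $z$ moves to each odd rung $s_i$ with probability $\sigma^i/(\gamma X)$, and otherwise stays put. Solving for the occupancy of $z$ gives $x(z)=X$ and $y(z)=w(z)\ell X^2$, so $b_i=\sigma^iw(z)\ell X$. Since $d(z)\sim1/\ell$, we have $w(z)\sim1/(\alpha\ell)$ whether or not $z\in\mathcal I$. Thus $b_i\sim\sigma^iH/(\alpha\ell)$.

In both cases the total weight lies in $[1,\,1+3/(2\ell)]$, and

$$2\sigma^iD_{i+1}/\ell^3\le b_i\le H^3\sigma^i\qquad(i\text{ odd}).$$

Write $x_i=x(s_i)$ and $y_i=y(s_i)$, and put $p_{-1}=0$. Then

$$\begin{aligned}x_i&=\sigma^i+\gamma p_{i-1}x_{i-1}+\mathbf 1\{i=n\}\,\gamma p_nx_n,\\ y_i&=w(s_i)x_i+b_i+\gamma p_{i-1}y_{i-1}+\mathbf 1\{i=n\}\,\gamma p_ny_n.\end{aligned}$$

Let $W=\max\{1,1/\alpha\}$, which bounds $w$ and does not depend on $H$. In $\mathcal R$, induction gives $\sigma^i\le x_i\le2\sigma^i$ and $y_i\le2H^3\sigma^i$. Hence $p_{i-1}y_{i-1}\le2\sigma^i/H$, and

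$$k(s_i)\le3W\quad(i\text{ even}),\qquad k(s_i)\ge D_{i+1}/\ell^3\ge1\quad(i\text{ odd}).\tag{6}$$

**Step 4: Exiting wins.** Write $k=k(s_i)$, and drop the term $k\,r(s_i)$ that both scores share. Exiting then scores $(k+\tau_i)v_i$. Climbing scores $\gamma[(k+1)V+M]$, evaluated at the next rung. We apply (4), (5), and (6).

- For $i=n$, exiting wins by at least $(1-\gamma)\tau_nv_n-O(W)\ge\ell v_n-O(W)>0$.
- For odd $i$, we have $\tau_{i+1}\le2D_{i+1}\le2\ell^3k$. So climbing scores at most $(6+4\ell^3)\,k\,v_{i+1}<kv_i$.
- For even $i<n$, we have $\tau_{i+1}\le B+1$. So climbing scores at most $(9W+2B+5)\,v_{i+1}<B^2v_{i+1}=D_iv_i$.

Now add a weight $\epsilon>0$ to every state and normalize, to obtain a distribution $\rho$ of full support. The scores at the rungs are continuous in $\epsilon$ and the policy, the set $\mathcal R$ is compact, and there are finitely many column sets. So for small $\epsilon$ there is a $\Delta>0$ such that

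$$G_w(s_i,\text{exit})-G_w(s_i,\text{climb})\ge\Delta\tag{7}$$

for all rungs, all policies in $\mathcal R$, and all column sets. Also, $\operatorname{opt}\ge\gamma^n/(1+2/\ell)\ge j$.

By (7), always exiting is a rest point. In case (d), every partial derivative $\partial\Phi/\partial p_i$ is negative at this vertex, so it is a strict local maximizer.

**Step 5: The return.** The feeders pay nothing and $\sigma v_{i+1}\le v_i/2$. So, for small $\epsilon$, always exiting has

$$\rho V\le3\sum_i\sigma^iv_i+O(\epsilon)\le7v_0.$$

By (4),

$$\ln v_0=-\sum_{i<n\text{ even}}\ln D_i+O(n\ln\ell).$$

In case (c), the sum equals $\frac n2\ln h$. In case (d), the numbers $\min\{i+1,n-i\}$ for even $i<n$ are exactly $1,\dots,n/2$, so the sum equals

$$\tfrac n2\ln h+\ln\big((n/2)!\big)=(1+o(1))\,n\ell.$$

Since $n\sim H\ln(1/j)$, this completes the proof of Theorem 4.1.

**Step 6: The dynamics.** The MDP has $O(H^3)$ states. Duplicate the exit action until each rung has $A=\lceil1/\bar p\rceil$ actions, so that the uniform policy lies in $\mathcal R$. The duplicates receive identical updates and hence keep equal probabilities. Let $\zeta>0$ be the step size.

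By (7), a projected ascent step lowers each $p_i$ by at least $\zeta\Delta(1-1/A)$, or sets it to zero. A softmax step lowers the logit of climbing by at least $\zeta\Delta\,p_i(1-p_i)$ and raises the other logits at that rung. In both cases the iterates stay in $\mathcal R$, and every $p_i$ decreases to zero. This proves Theorem 4.2. ∎

### A.4 Proof of Theorem 5.1

For the guarantee, apply Lemma A.2 with $T=1/(1-\lambda)$ and $\xi=0$. Its hypotheses hold by Lemma A.1, and it gives $\eta=\gamma\sqrt{1-\lambda^2}=\sqrt{\gamma^2-\beta^2}$.

For the converse, take rungs $s_0,\dots,s_n$. Climbing at $s_i$ with $i<n$ pays nothing and moves to $s_{i+1}$. Climbing at $s_n$ pays $R$ and moves to an absorbing state with zero reward. Exiting at $s_i$ yields a single payment of discounted value $v_i$. This payment is immediate for odd $i$, and is delayed by $D$ steps for even $i$. For $\delta>0$, put $v_n=(1+\delta)R/c_D$ and

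$$v_i=(1+\delta)\gamma v_{i+1}\quad(i\text{ odd}),\qquad v_i=(1+\delta)\frac{\gamma(1+\lambda)}{c_D}v_{i+1}\quad(i<n\text{ even}).$$

Choose $R$ small enough that all payments lie in $[0,1]$.

Feed each odd rung by a corridor of $K$ states with zero reward. Give the first state of each corridor initial mass $\nu$. Give every other state except $s_0$ mass $\nu^2$, and give $s_0$ the rest. Consider the always-exit policy.

An even rung has no inflow, so $k=1$, and the score of an action is $\sum_tc_t\gamma^tr_t$. Exiting scores $c_Dv_i$. Climbing scores $\gamma(1+\lambda)v_{i+1}$ if $i<n$, and $R$ if $i=n$. So exiting wins strictly.

At an odd rung, $k\to\lambda^{-K}c_K$ as $\nu\to0$. Exiting wins by $k\delta\gamma v_{i+1}-\beta U(s_{i+1})$. This is positive once $K$ is large and $\nu$ is small, because $\lambda<1$.

Always exiting is therefore a strict local Stackelberg equilibrium. It has $\rho V=v_0+O(\nu)$, where

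$$v_0=(1+\delta)^{n+1}\,\frac R{c_D}\left(\frac{\gamma^2(1+\lambda)}{c_D}\right)^{n/2}.$$

As $\delta\to0$ and $D\to\infty$, we have $c_D\to1/(1-\lambda)$, so $v_0/R\to(1-\lambda)\eta^n$. Always climbing collects $R$ at time $n$ with probability at least $\rho(s_0)=1-O(\nu)$. Choosing $\delta$, $D$, $R$, $K$, and $\nu$ in this order completes the proof. ∎
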